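# A necessary and sufficient condition on mild inertia and relative errors for convex minimization in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** The mildly inertial subgradient extragradient method passes its inertial terms through an arbitrary sequence of nonexpansive mappings $T_m$, and it was introduced with summable inertial parameters. We find the exact condition on these parameters when the equilibrium problem is a convex minimization problem, the fixed point problem concerns a proximal mapping, and the Mann weight is constant. Let $\omega_m$ be the combined inertial weight, assume $\sup\omega_m<1$, and put $\Lambda_n=\sum_{i,m\le n}\omega_i\omega_m/(i+m)^2$. In an infinite-dimensional Hilbert space, the method converges weakly for all solvable problems of this kind and all $T_m$ if and only if $\Lambda_\infty<\infty$. Moreover, the normalized worst-case error after $n$ steps lies between $ce^{c\Lambda_n}/n$ and $Ke^{K\Lambda_n}/n$. A weighted form of the series is the exact replacement for summability in Rockafellar's relative error criterion (B′) for convex minimization, with any nonsummable step sizes and tolerances bounded away from one. For cyclically monotone Lipschitz-type bifunctions, with nonincreasing weights and no Mann step, the exact condition is $\sum\omega_m^2/m<\infty$.

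**Keywords:** mildly inertial; subgradient extragradient; equilibrium problem; proximal point method; relative error

**Mathematics Subject Classification:** 47H05, 47J25, 65K15, 90C25

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $g$ be a bifunction with $g(x,x)=0$. The equilibrium problem (EP) [5] asks for $x^*\in C$ such that

$$g(x^*,y)\ge0,\quad\forall y\in C.\tag{1.1}$$

Its solution set is written $EP(g)$. One often seeks a solution that also lies in the fixed point set $F(S)$ of a nonexpansive mapping $S$. The basic example is convex minimization, where $g(x,y)=f(y)-f(x)$ and $S$ is a projection or another proximal mapping.

Quoc et al. [20] carried the extragradient method over to (1.1). Hieu [13], following Censor et al. [9], replaced the feasible set of the second subproblem by a half-space. Yang and Liu [23] added a step size rule that needs no Lipschitz-type constants.

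Inertial extrapolation goes back to Polyak [18], and Ceng et al. [8] introduced a mildly inertial variant. In 2024, Akutsah et al. [2] combined the subgradient extragradient method with the two steps

$$w_m=x_m+\gamma_m(T_mx_m-T_mx_{m-1}),\qquad z_m=w_m+\theta_m(T_mw_m-T_mx_{m-1}).\tag{1.2}$$

The $T_m$ are arbitrary nonexpansive mappings, unrelated to the problem being solved. In exchange for this freedom, [2] assumes $\sum\gamma_m<\infty$ and $\sum\theta_m<\infty$. By contrast, ordinary inertia ($T_m=I$) may be kept constant in the proximal method for convex minimization [3].

Put $\omega_m=(1+\gamma_{m+1})(1+\theta_{m+1})-1$. Then (1.2) gives

$$\|z_{m+1}-x_{m+1}\|\le\omega_m\|x_{m+1}-x_m\|.\tag{1.3}$$

Mild inertia is thus a relative error of the kind that Rockafellar [21] allowed in the proximal point method, also with summable tolerances. He [12] and Han and He [11] showed that square summable tolerances suffice. Solodov and Svaiter [22] allowed constant tolerances by adding a correction step. Other recent work on nonsummable errors includes [14, 15]. Without a correction step or a regularity assumption, square summability is the weakest sufficient condition we have found in the literature, even for convex minimization in Hilbert spaces.

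*Exactly how much mild inertia, or relative error, does convex minimization tolerate, and what does it cost in the rate of convergence?*

We answer this question for $\sup\omega_m<1$. For constant step sizes, both answers are given by

$$\Lambda_n=\sum_{i,m=1}^n\frac{\omega_i\omega_m}{(i+m)^2}.\tag{1.4}$$

Suppose that $g(x,y)=f(y)-f(x)$ with $f$ convex, that $S$ is proximal, and that the Mann weight is constant. In infinite dimension, the method of [2] converges weakly for all solvable problems and all $T_m$ exactly when $\Lambda_\infty<\infty$. Up to constant factors, its worst-case error is $e^{\Theta(\Lambda_n)}/n$, and the lower bound already occurs in dimension at most $2+\log_2n$ (Theorem 4.2). Weights of order $(\log m)^{-a}$ are therefore admissible exactly when $a>1/2$. Admissible weights need not even tend to zero.

The same analysis gives exact conditions for Rockafellar's two relative criteria and for the gradient method with relative errors, under the bounds on steps and tolerances listed in Corollary 4.1. Theorem 4.3 treats the self-adaptive method without the Mann step for cyclically monotone Lipschitz-type bifunctions, and is exact for nonincreasing weights.

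A weighted energy estimate, of the type Brézis [6] proved for subgradient flows, leads to the sufficient condition $\sum\omega_m^2/m<\infty$. This condition is not necessary. The main additional step, Lemma 4.3, shows that errors cannot concentrate the motion on the steps where the tolerance is large. The matching lower bound uses the errors to transfer motion repeatedly from fast coordinates to slow ones.

Section 2 collects the tools and Section 3 states the algorithm. The theorems are proved in Section 4. Section 5 contains examples and Section 6 concludes.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence and $a_+=\max\{a,0\}$. Let $\Gamma_0(H)$ be the set of proper lower semicontinuous convex functions on $H$. For $f\in\Gamma_0(H)$, the point $u=\operatorname{prox}_fz$ is characterized by

$$f(v)\ge f(u)+\langle z-u,v-u\rangle,\quad\forall v\in H.\tag{2.1}$$

The proximal mapping $P=\operatorname{prox}_f$ satisfies $F(P)=\operatorname{argmin}f$ and

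$$\|Px-Py\|^2+\|(x-Px)-(y-Py)\|^2\le\|x-y\|^2;\tag{2.2}$$

see [4].

**Definition 2.1.** *A bifunction $g:H\times H\to\mathbb R$ is called*

*(a) of Lipschitz type if there are $L_1,L_2>0$ such that, for all $x,y,z\in H$,*
$$g(x,z)-g(x,y)-g(y,z)\le L_1\|x-y\|^2+L_2\|y-z\|^2;$$

*(b) cyclically monotone on $C$ if there is a function $f:C\to\mathbb R$, called a potential, such that $g(x,y)\le f(y)-f(x)$ for all $x,y\in C$.*

A cyclically monotone bifunction is monotone, and hence pseudomonotone.

**Lemma 2.1.** [16] *A mapping $P:H\to H$ is proximal if and only if it is nonexpansive and is the gradient of a convex function. If $P$ is proximal, then so is $I-P$.*

**Lemma 2.2.** [4, 17] *Let $\emptyset\ne\Gamma\subset H$, and let $\varepsilon_m\ge0$ be summable. Suppose that $\|x_{m+1}-p\|\le\|x_m-p\|+\varepsilon_m$ for all $p\in\Gamma$ and all $m$, and that every weak sequential cluster point of $\{x_m\}$ is in $\Gamma$. Then $\{x_m\}$ converges weakly to a point of $\Gamma$.*

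Given $\omega_m\in[0,1]$ and steps $\tau_m>0$ with $\sum\tau_m=\infty$, put $t_m=\tau_1+\dots+\tau_m$ and

$$\Lambda_n=\sum_{i,m=1}^n\frac{\tau_i\tau_m\omega_i\omega_m}{(t_i+t_m)^2},\qquad n\in\mathbb N\cup\{\infty\}.\tag{2.3}$$

This is (1.4) when the steps are constant, and it is unchanged if all steps are multiplied by the same number. When $\tau_1=1$, we define

$$j(m)=\lfloor\log_2t_m\rfloor,\qquad I_j=\{m:j(m)=j\},\qquad\mu_j=2^{-j}\sum_{m\in I_j,\ m\le n}\tau_m\omega_m.$$

Note that $0\le\mu_j\le2$ and $I_{-1}=\emptyset$.

**Lemma 2.3.** *(a) If $\tau_1=1$, then $\frac1{16}\sum_j\mu_j^2\le\Lambda_n\le3\sum_j\mu_j^2$.*

*(b) For constant steps, $\Lambda_\infty<\infty$ if and only if*
$$\sum_{n=1}^\infty\frac1n\Big(\frac{\omega_1+\dots+\omega_n}{n}\Big)^2<\infty.\tag{2.4}$$

*(c) For constant steps, $\Lambda_n\le6\sum_{m\le n}\omega_m^2/m$. If $\{\omega_m\}$ is also nonincreasing, then $\Lambda_n\ge\frac14\sum_{m\le n}\omega_m^2/m$.*

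*Proof.* (a) The pairs in $I_j\times I_j$ contribute at least $\mu_j^2/16$ to (2.3). Those in $I_j\times I_l$ contribute at most $2^{-|j-l|}\mu_j\mu_l\le2^{-|j-l|}(\mu_j^2+\mu_l^2)/2$.

(b) The series (2.4) equals $\sum_{i,m}\omega_i\omega_m\sum_{n\ge\max\{i,m\}}n^{-3}$, and the inner sum is comparable to $(i+m)^{-2}$.

(c) The Cauchy–Schwarz inequality gives $\mu_j^2\le2\sum_{m\in I_j,\,m\le n}\omega_m^2/m$. For the lower bound, keep the terms with $i\le m$ in (1.4). □

## 3. Proposed algorithm

We keep the iteration of [2] and change its parameter conditions.

**Assumption 3.1.** *The bifunction $g:H\times H\to\mathbb R$ is of Lipschitz type, $g(x,x)=0$, and $g(x,\cdot)$ is convex and continuous for every $x$. The mappings $S,T_m:H\to H$ are nonexpansive, and $\Omega=EP(g)\cap F(S)\neq\emptyset$. In addition, one of the following holds.*

**Condition A.** *$g(x,y)=f(y)-f(x)$ for a continuous convex $f:H\to\mathbb R$, and $S$ is a proximal mapping.*

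**Condition B.** *$g$ is cyclically monotone on $C$, and $S=I$.*

**Algorithm 3.1.** *Mildly inertial subgradient extragradient method*

**Step 0.** Choose $x_0,x_1\in H$, $\tau_1>0$, $\sigma\in(0,1)$, $\beta\in(0,1]$ and $\gamma_m,\theta_m\ge0$ such that
$$\omega_m:=(1+\gamma_{m+1})(1+\theta_{m+1})-1\le\bar\omega<1,\qquad m\ge1.$$

**Step 1.** Compute $w_m$ and $z_m$ by (1.2), and
$$y_m=\operatorname*{argmin}_{u\in C}\Big\{\tau_mg(z_m,u)+\tfrac12\|u-z_m\|^2\Big\}.$$

**Step 2.** Take $\xi_m\in\partial g(z_m,\cdot)(y_m)$ such that $z_m-\tau_m\xi_m-y_m$ is in the normal cone $N_C(y_m)$. Put
$$C_m=\{v\in H:\langle z_m-\tau_m\xi_m-y_m,v-y_m\rangle\le0\},$$
$$u_m=\operatorname*{argmin}_{u\in C_m}\Big\{\tau_mg(y_m,u)+\tfrac12\|u-z_m\|^2\Big\},\qquad x_{m+1}=(1-\beta)u_m+\beta Su_m.$$

**Step 3.** Let $q_m^2=\|z_m-y_m\|^2+\|u_m-y_m\|^2$ and $\Delta_m=g(z_m,u_m)-g(z_m,y_m)-g(y_m,u_m)$. Put
$$\tau_{m+1}=\begin{cases}\min\{\tau_m,\ \sigma q_m^2/(2\Delta_m)\},&\Delta_m>0,\\ \tau_m,&\text{otherwise.}\end{cases}$$

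**Remark 3.1.** Our $\sigma$ is the quotient written $\mu/(2\lambda)$ in [2]. The quadratic term in Step 2 is the one used in [2, Eq (4.2)]. We omit the stopping test $y_m=z_m$, which does not involve $S$.

Under Condition A, the algorithm is a case of the following scheme. Let $f,\phi\in\Gamma_0(H)$, $\tau_1=1$ and $\sum\tau_m=\infty$, and consider sequences satisfying

$$u_m=\operatorname{prox}_{\tau_mf}z_m,\qquad x_{m+1}=\operatorname{prox}_\phi u_m,\qquad m\ge1.\tag{3.1}$$

The normalization $\tau_1=1$ can always be arranged by rescaling $f$. Write

$$D_m=\|x_{m+1}-x_m\|,\qquad\rho_m=\|x_{m+1}-z_m\|,\qquad\varepsilon_m=\|z_m-x_m\|.$$

The points $z_m$ are restricted only by

$$\alpha_m\le\omega_mN_m,\qquad0\le\omega_m\le\bar\omega<1,\tag{3.2}$$

where the error $\alpha_m$ and the displacement $N_m$ are given by one of three settings.

| Setting | $\phi$ | Steps | $\alpha_m$ | $N_m$ |
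|---|---|---|---|---|
| I | arbitrary | $\tau_m=1$ | $\varepsilon_{m+1}$ | $D_m$ |
| II | $0$ | nondecreasing | $\varepsilon_{m+1}$ | $\max\{D_m,\rho_m\}$ |
| III | $0$ | arbitrary | $\varepsilon_m$ | $\max\{D_m,\rho_m\}$ |

In each setting, $|N_m-\rho_m|\le\varepsilon_m$. Following Acker and Prestel [1], we use the convex function

$$\Psi(x,u)=f(u)+\phi(x)+\tfrac12\|x-u\|^2.$$

We assume that $\Psi$ has a minimizer. Let $\Gamma$ be the set of first components of its minimizers, and put $E_m=\Psi(x_{m+1},u_m)-\min\Psi$. If $\phi=0$, then $\Gamma=\operatorname{argmin}f$ and $E_m=f(x_{m+1})-\min f$.

## 4. Convergence analysis

Lemmas 4.1–4.3 and Theorem 4.1 concern (3.1)–(3.2) in any of the three settings. The letters $K,K_1,K_2$ denote positive constants depending only on $\bar\omega$, and $K$ may change from line to line. Fix $p\in\Gamma$ and put

$$R=\|x_1-p\|+\varepsilon_1,\qquad Y_n=\|x_1-p\|+\sum_{m\le n}\varepsilon_m,\qquad s_m=\frac{\max\{N_m,\rho_m\}}{\tau_m}.$$

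We think of $s_m$ as the speed at time $t_m$.

**Lemma 4.1.** *For all $m\ge2$ and $\lambda\ge0$,*
$$N_m^2-(\tau_m\lambda+\varepsilon_m)^2\le2\tau_m\big(E_{m-1}-E_m-\lambda\|u_m-u_{m-1}\|\big).\tag{4.1}$$
*For all $a,b,m\ge1$,*
$$\tau_a(E_a-E_b)\le\rho_a\|u_a-u_b\|,\tag{4.2}$$
$$\max\{2\tau_mE_m,\ \tfrac12\rho_m^2\}\le\|z_m-p\|^2-\|x_{m+1}-p\|^2.\tag{4.3}$$

*Proof.* In Setting I, add the inequalities (2.1) for the two proximal steps and expand $\frac12\|x-u\|^2$ around $(x_{m+1},u_m)$. This gives

$$\tau_m\big(\Psi(x,u)-\Psi(x_{m+1},u_m)\big)\ge\langle z_m-x_{m+1},u-u_m\rangle+\tfrac12\|(x-x_{m+1})-(u-u_m)\|^2.\tag{4.4}$$

In Settings II and III we have $x_{m+1}=u_m$, and (4.4) holds for $x=u$ by (2.1). Only such pairs are used in these settings.

Taking $m=a$ and $(x,u)=(x_{b+1},u_b)$ gives (4.2).

Next take $(x,u)=(x_m,u_{m-1})$, and write $d=x_{m+1}-x_m$, $d'=u_m-u_{m-1}$ and $r=z_m-x_m$. By (4.4), the right side of (4.1) is at least

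$$\|d\|^2-2\langle r,d'\rangle+\|d'\|^2-2\tau_m\lambda\|d'\|.$$

Minimizing over $\|d'\|$ bounds this from below by $D_m^2-(\tau_m\lambda+\varepsilon_m)^2$. If $\phi=0$, then $d'=d$ and the first two terms equal $\rho_m^2-\varepsilon_m^2$. The expression is then also at least $\rho_m^2-\varepsilon_m^2-\tau_m^2\lambda^2$. This proves (4.1).

Finally, let $(p,p')$ minimize $\Psi$. Completing the square in (4.4) yields

$$-\tau_mE_m\ge\langle z_m-x_{m+1},p-x_{m+1}\rangle-\tfrac12\rho_m^2=\tfrac12\|x_{m+1}-p\|^2-\tfrac12\|z_m-p\|^2.$$

Also $p'=\operatorname{prox}_{\tau_mf}p$ and $p=\operatorname{prox}_\phi p'$. Two applications of (2.2) bound the right side of (4.3) from below by

$$\|(z_m-u_m)-(p-p')\|^2+\|(u_m-x_{m+1})+(p-p')\|^2\ge\tfrac12\rho_m^2.\qquad\square$$

**Lemma 4.2.** *Let $W_n=\sum_{m\le n}t_mN_m^2/\tau_m$. Then $\|x_{n+1}-p\|\le Y_n$, and*
$$(1-\bar\omega^2)W_n+2t_nE_n\le7Y_n^2,\tag{4.5}$$
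$$\sum_{m\le n}t_m\tau_ms_m^2\le K_2\Big(R+\sum_{m<n}\alpha_m\Big)^2.\tag{4.6}$$

*Proof.* By (4.3), $\|x_{m+1}-p\|\le\|x_m-p\|+\varepsilon_m$, which gives the first claim. Hence $\|z_m-p\|^2-\|x_m-p\|^2\le Y_m^2-Y_{m-1}^2$, and

$$\sum_{m\le n}\big(\|z_m-p\|^2-\|x_{m+1}-p\|^2\big)\le Y_n^2.\tag{4.7}$$

It follows from (4.3) that

$$2\sum_{m\le n}\tau_mE_m\le Y_n^2,\qquad\sum_{m\le n}N_m^2\le2\sum_{m\le n}(\rho_m^2+\varepsilon_m^2)\le6Y_n^2.\tag{4.8}$$

By (3.2), and since $\tau_m\ge\tau_{m-1}$ in Settings I and II,

$$\sum_{m=2}^nt_{m-1}\varepsilon_m^2/\tau_m\le\bar\omega^2W_n.\tag{4.9}$$

Multiply (4.1), with $\lambda=0$, by $t_{m-1}/\tau_m$ and sum by parts. We get

$$W_n-\sum_{m\le n}N_m^2\le2\sum_{m\le n}\tau_mE_m-2t_nE_n+\bar\omega^2W_n,$$

and (4.5) follows from (4.8).

In Settings II and III, the left side of (4.6) equals $W_n$. In Setting I, we have $s_m\le N_m+\varepsilon_m$ and $\sum_{m\le n}m\varepsilon_m^2\le\varepsilon_1^2+2W_n$, so it is at most $6W_n+2Y_n^2$. In all cases it is at most $KY_n^2$.

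In Settings I and II, $Y_n=R+\sum_{m<n}\alpha_m$, and (4.6) follows. In Setting III, (2.1) gives $\langle z_n-x_{n+1},p-x_{n+1}\rangle\le0$, so

$$(1-\bar\omega^2)N_n^2\le\rho_n^2+D_n^2-\varepsilon_n^2=2\langle z_n-x_{n+1},x_n-x_{n+1}\rangle\le2N_n\|x_n-p\|.$$

Thus $Y_n\le Y_{n-1}+N_n\le KY_{n-1}\le K(R+\sum_{m<n}\alpha_m)$. □

The speed may increase when errors are present. The next lemma shows that the total error behaves, up to a constant, as if it could not. The proof uses a discrete form of F. Riesz's rising sun argument.

**Lemma 4.3.** *With $K_1=4/(1-\bar\omega)^2$, for all $1\le a\le b$,*
$$\sum_{m=a}^b\alpha_m\le K_1\,s_a\sum_{m=a}^b\tau_m\omega_m.$$

*Proof.* Fix $\lambda>s_a$ and put

$$X_m=\frac{(N_m^2-\tau_m^2\lambda^2)_+}{\tau_m},\qquad\mathcal B=\{m:a<m\le b,\ \rho_m>\tau_m\lambda\}.$$

If $a'+1,\dots,b'$ is a maximal run of consecutive elements of $\mathcal B$, then $\rho_{a'}\le\tau_{a'}\lambda$. By (4.2),

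$$E_{a'}-E_{b'}\le\lambda\sum_{m=a'+1}^{b'}\|u_m-u_{m-1}\|.$$

Dividing (4.1) by $\tau_m$ and summing over all runs, we obtain

$$\sum_{m\in\mathcal B}\frac{N_m^2-(\tau_m\lambda+\varepsilon_m)^2}{\tau_m}\le0.\tag{4.10}$$

For $m\in\mathcal B$ we have $N_m\ge\tau_m\lambda-\varepsilon_m$, so $(\tau_m^2\lambda^2-N_m^2)_+\le2\tau_m\lambda\varepsilon_m$. Therefore

$$X_m\le\frac{N_m^2-(\tau_m\lambda+\varepsilon_m)^2}{\tau_m}+4\lambda\varepsilon_m+\frac{\varepsilon_m^2}{\tau_m}.$$

For the other $m\in(a,b]$ we have $N_m\le\tau_m\lambda+\varepsilon_m$, so $X_m\le2\lambda\varepsilon_m+\varepsilon_m^2/\tau_m$. Since $X_a=0$, (4.10) gives, in each setting,

$$\sum_{m=a}^bX_m\le\sum_{m=a+1}^b\Big(4\lambda\varepsilon_m+\frac{\varepsilon_m^2}{\tau_m}\Big)\le\sum_{m=a}^b\Big(4\lambda\alpha_m+\frac{\alpha_m^2}{\tau_m}\Big).$$

Let $\delta=1-\bar\omega$. By (3.2) and the inequality $4\lambda N_m\le4\tau_m\lambda^2/\delta+\delta N_m^2/\tau_m$,

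$$4\lambda\alpha_m+\frac{\alpha_m^2}{\tau_m}\le\omega_m\Big(\frac{4\tau_m\lambda^2}{\delta}+\frac{N_m^2}{\tau_m}\Big)\le\frac{5\lambda^2}{\delta}\tau_m\omega_m+\bar\omega X_m.$$

Hence $\sum_{m=a}^bX_m\le5\lambda^2\delta^{-2}\sum_{m=a}^b\tau_m\omega_m$. Finally, $N_m\le\tau_m\lambda+X_m/(2\lambda)$, so

$$\sum_{m=a}^b\alpha_m\le\Big(1+\frac5{2\delta^2}\Big)\lambda\sum_{m=a}^b\tau_m\omega_m.$$

Letting $\lambda\downarrow s_a$ completes the proof. □

**Theorem 4.1.** *In each of Settings I–III, for all $n$,*
$$\|x_{n+1}-p\|^2+t_nE_n\le KR^2e^{K\Lambda_n}.\tag{4.11}$$
*If $\Lambda_\infty<\infty$, then $\sum\varepsilon_m<\infty$, $t_nE_n\to0$, and $\{x_m\}$ converges weakly to a point of $\Gamma$.*

*Proof.* Fix $n$, let $J=j(n)$, and put

$$Z_j=R+\sum_{m\le n,\ t_m<2^j}\alpha_m.$$

Then $Z_0=R$ and $Y_n\le Z_{J+1}$. For $j\le J$ with $I_j\neq\emptyset$, let

$$A_j=I_{j-1}\cup\{\min I_j\},\qquad V_j=\sum_{m\in A_j}t_m\tau_ms_m^2.$$

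If $I_j=\emptyset$, put $V_j=0$; in this case $Z_{j+1}=Z_j$.

On $A_j$ we have $t_m\ge2^{j-1}$, and $\sum_{m\in A_j}\tau_m\ge2^{j-1}$. So some $a\in A_j$ has $s_a\le2^{1-j}\sqrt{V_j}$. Lemma 4.3, applied from $a$ to $\min\{n,\max I_j\}$, gives

$$Z_{j+1}-Z_j\le K_1(\mu_{j-1}+2\mu_j)\sqrt{V_j}.$$

An index belongs to at most two of the sets $A_l$. Applying (4.6) at the first index of the last nonempty block among $I_0,\dots,I_j$, we get $\sum_{l\le j}V_l\le2K_2Z_j^2$.

Put $\eta_j=2K_1^2K_2(\mu_{j-1}+2\mu_j)^2$. The Cauchy–Schwarz inequality now yields

$$Z_{j+1}-Z_i\le(\eta_i+\dots+\eta_j)^{1/2}Z_j,\qquad0\le i\le j\le J.\tag{4.12}$$

We have $\eta_j\le K$, and $\sum\eta_j\le K\Lambda_n$ by Lemma 2.3.

Divide $0,\dots,J$ into consecutive groups, closing each group as soon as the sum of its $\eta_j$ exceeds $1/4$. There are at most $1+K\Lambda_n$ groups. For a group $i,\dots,j$, we have $\eta_i+\dots+\eta_{j-1}\le1/4$, so (4.12) gives first $Z_j\le2Z_i$ and then

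$$Z_{j+1}\le(1+\sqrt{\eta_j})Z_j\le KZ_i.$$

Thus $Y_n\le KRe^{K\Lambda_n}$, and (4.11) follows from Lemma 4.2.

Suppose that $\Lambda_\infty<\infty$. Then $\{Y_n\}$ is bounded, so $\sum\varepsilon_m<\infty$. By (4.1),

$$t_mE_m-t_{m-1}E_{m-1}\le\tau_mE_m+\frac{t_{m-1}\varepsilon_m^2}{2\tau_m}.$$

The right side is summable by (4.5), (4.8) and (4.9). Hence $t_mE_m$ converges. Its limit is zero, because $\sum\tau_mE_m<\infty$ and $\sum\tau_m/t_m=\infty$.

The pairs $(x_{m+1},u_m)$ are bounded, since $\|u_m-p'\|\le\|z_m-p\|\le Y_m$. They form a minimizing sequence for the weakly lower semicontinuous function $\Psi$. Every weak sequential cluster point of $\{x_m\}$ is therefore in $\Gamma$, and Lemma 2.2 applies. □

For the proximal point method, convergence under summable errors is due to Rockafellar [21] and Brézis and Lions [7], and the rate $O(1/t_n)$ without errors is due to Güler [10]. What Theorem 4.1 adds is that $\Lambda_\infty<\infty$ forces the errors to be summable, together with the bound (4.11).

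We turn to necessity. Write $x(j)$, $j\ge0$, for the coordinates of $x\in\ell_2$ in the standard basis $\{e_j\}$, and let

$$Q(x)=\tfrac12\sum_{j\ge0}2^{-j}x(j)^2.$$

We perturb the iteration $x_{m+1}=\operatorname{prox}_{\tau_mQ}z_m$ by vectors $k_m$ in one of two ways:

- *Immediate:* $z_m=x_m+k_m$. Put $\hat x_{m+1}=x_{m+1}$.
- *Delayed:* $z_1=x_1$ and $z_{m+1}=x_{m+1}+k_m$. Put $\hat x_{m+1}=z_{m+1}$.

**Lemma 4.4.** *Let $\tau_1=1$, $\sum\tau_m=\infty$ and $\omega_m\in[0,1]$. Let $n\in\mathbb N$, or let $n=\infty$ and $\Lambda_\infty=\infty$. For either kind of perturbation, there are $x_1$ with $\|x_1\|\le1$ and vectors $k_m$ with the following properties.*

*(a) If $k_m\ne0$ and $j=j(m)$, then*
$$k_m(j)=0,\qquad\|k_m\|\le\tfrac12\omega_m\big(z_m(j)-x_{m+1}(j)\big).$$
*For constant steps, also $m\ge2$ and $k_{m-1}(j)=0$.*

*(b) If $n<\infty$, all vectors are supported in $\{0,\dots,j(n)+1\}$, and $\hat x_{n+1}(j(n)+1)\ge c_0e^{c_0\Lambda_n}$ for an absolute constant $c_0>0$.*

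*(c) If $n=\infty$, the numbers $\hat x_{m+1}(j(m)+1)$ are unbounded.*

*Proof.* Start with $j_0=0$, and let $j_{i+1}$ be the least integer such that

$$\nu_i^2:=\sum_{j_i<j<j_{i+1}}\mu_j^2\ge3600.$$

If $n=\infty$, this process never stops, by Lemma 2.3. If $n<\infty$, it stops at some $j_L\le j(n)+1$. Since $\mu_j\le2$, we then have

$$\Lambda_n\le3\sum_j\mu_j^2\le3\cdot3608\,(L+1).\tag{4.13}$$

In the finite case, reset $j_L=j(n)+1$. If $L\ge1$, this can only increase $\nu_{L-1}$. Define vectors of norm at most one by

$$h_i=\frac12\Big(e_{j_i}+\sum_{j_i<j<j_{i+1}}\frac{\mu_j}{\nu_i}e_j\Big),$$

with $h_L=\frac12e_{j_L}$ in the finite case. Set $x_1=h_0$ and

$$k_m=\frac{2^i}{4e^2}\,\frac{\mu_j}{\nu_i}\,2^{-j}\tau_m\omega_m\,h_{i+1}\qquad\text{if }m\le n,\ m\in I_j,\ j_i<j<j_{i+1}.\tag{4.14}$$

All other $k_m$ are zero. For fixed $i$, the vectors (4.14) add up to $2^i\nu_i(4e^2)^{-1}h_{i+1}$. This is at least $2^{i+1}h_{i+1}$ in every coordinate, because $\nu_i\ge60>8e^2$.

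The iteration is linear, and all coordinates are nonnegative. Step $l$ multiplies coordinate $j$ by $(1+2^{-j}\tau_l)^{-1}$, and

$$\prod_{l\le m}(1+2^{-j}\tau_l)^{-1}\ge e^{-2}\qquad\text{if }t_m<2^{j+1}.\tag{4.15}$$

Let $m,j,i$ be as in (4.14). Before the $m$th proximal step, the iteration has received at least $2^ih_i$, from $x_1$ if $i=0$ and from earlier perturbations otherwise. By (4.15),

$$z_m(j)-x_{m+1}(j)=2^{-j}\tau_mx_{m+1}(j)\ge2^{-j}\tau_m\,\frac{2^i}{2e^2}\,\frac{\mu_j}{\nu_i}.$$

Together with $h_{i+1}(j)=0$, this proves the first part of (a). For constant steps, $m-1\in I_{j-1}\cup I_j$ and $j-1\ge j_i$. So $k_{m-1}$ is a multiple of $h_{i+1}$, possibly zero, and (a) follows.

In the finite case, (4.15) gives $\hat x_{n+1}(j_L)\ge e^{-2}2^{L-1}$, and (b) follows from (4.13).

In the infinite case, $I_{j_{i+1}-1}$ is nonempty by the minimality of $j_{i+1}$. Its last element $m$ satisfies $\hat x_{m+1}(j_{i+1})\ge e^{-2}2^i$, which proves (c). □

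**Theorem 4.2.** *Fix the parameters $\tau_1,\sigma,\beta,\gamma_m,\theta_m$ of Algorithm 3.1, and define $\Lambda_n$ by (1.4). For data satisfying Assumption 3.1 with Condition A, put*
$$\mathcal E_n=\tau_1\big(f(u_n)-\min_Cf\big)+\tfrac{\beta^2}2\|u_n-Su_n\|^2.$$

*(i) For all such data and all $p\in\Omega$, with $R=\|x_1-p\|+\|z_1-x_1\|$,*
$$\|x_{n+1}-p\|^2+n\mathcal E_n\le KR^2e^{K\Lambda_n}.$$
*If $\Lambda_\infty<\infty$, then $\{x_m\}$ converges weakly to a point of $\Omega$ and $\mathcal E_n=o(1/n)$.*

*(ii) For every $n\ge2$, there are such data in dimension at most $2+\log_2n$, with $\Omega=\{0\}$ and $R\le1$, for which*
$$\min\{\|x_{n+1}\|^2,\ n\mathcal E_n\}\ge ce^{c\Lambda_n}.$$
*Here $c>0$ is an absolute constant.*

*(iii) If $\dim H=\infty$ and $\Lambda_\infty=\infty$, there are such data in $H$, with $\Omega=\{0\}$, for which $\{x_n\}$ and $\{n\mathcal E_n\}$ are both unbounded.*

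*In (ii) and (iii), one can take $C=H$, $S=I$, $f$ quadratic, and each $T_m$ linear of rank at most one. In particular, if $\dim H=\infty$, the algorithm converges weakly for all data satisfying Condition A and all initial points if and only if $\Lambda_\infty<\infty$.*

*Proof.* (i) Here $\Delta_m=0$, so $\tau_m=\tau_1$. The vector $z_m-\tau_1\xi_m-y_m$ is normal to $C_m$ at $y_m$. Hence

$$u_m=y_m=\operatorname{prox}_{\tau_1f+\iota_C}z_m,$$

where $\iota_C$ is the indicator function of $C$. By Lemma 2.1, $(1-\beta)I+\beta S=\operatorname{prox}_\phi$ for some $\phi\in\Gamma_0(H)$, and $\operatorname{argmin}\phi=F(S)$.

By (1.3), we are in Setting I with $\tau_1f+\iota_C$ in place of $f$. Since $\Omega\ne\emptyset$, the minimizers of $\Psi$ are the pairs $(p,p)$ with $p\in\Omega$. Thus $\Gamma=\Omega$ and $\mathcal E_n\le E_n$, and Theorem 4.1 applies.

(ii) and (iii). Take $C=H$, $S=I$, $f=Q/\tau_1$ and $x_0=x_1$, and use the delayed form of Lemma 4.4 with unit steps. Put $T_1=0$, and put $T_{m+1}=0$ whenever $k_m=0$.

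If $k_m\ne0$, let $j=j(m)$. Then $z_m(j)=x_m(j)$ by Lemma 4.4(a), and we define

$$T_{m+1}x=\frac{x(j)}{(\gamma_{m+1}+\theta_{m+1})\,(x_{m+1}(j)-x_m(j))}\,k_m.$$

Since $\omega_m<1$, we have $\gamma_{m+1}+\theta_{m+1}\ge\omega_m/2$. Lemma 4.4(a) therefore gives $\|T_{m+1}\|\le1$ and $T_{m+1}^2=0$. So (1.2) becomes

$$z_{m+1}=x_{m+1}+(\gamma_{m+1}+\theta_{m+1})T_{m+1}(x_{m+1}-x_m)=x_{m+1}+k_m,$$

and the algorithm generates the sequence of Lemma 4.4.

With $\zeta_m=z_{m+1}(j(m)+1)$, we have

$$x_{m+2}(j(m)+1)\ge\zeta_m/2,\qquad(m+1)\mathcal E_{m+1}=(m+1)Q(x_{m+2})\ge\zeta_m^2/16.$$

For (ii), use Lemma 4.4(b) with horizon $n-1$, and note that $\Lambda_n\le\Lambda_{n-1}+1$. For (iii), use Lemma 4.4(c), identify $\ell_2$ with a closed subspace of $H$, and add $\frac12\|\cdot\|^2$ to $Q$ on its orthogonal complement. □

The first two iterations in the next result use Rockafellar's criteria (B′) and (B) [21]. The third uses Polyak's model of relative gradient noise [19].

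**Corollary 4.1.** *Let $\tau_m>0$, $\sum\tau_m=\infty$ and $\omega_m\ge0$, and define $\Lambda_\infty$ by (2.3). Consider one of the following iterations for an objective that has a minimizer.*

*(a) $f\in\Gamma_0(H)$, $\sup\omega_m<1$, and*
$$\operatorname{dist}\big(0,\ \tau_m\partial f(x_{m+1})+x_{m+1}-x_m\big)\le\omega_m\|x_{m+1}-x_m\|.$$

*(b) $f\in\Gamma_0(H)$, $\sup\omega_m<1/2$, $\{\tau_m\}$ is nondecreasing, and*
$$\|z_{m+1}-\operatorname{prox}_{\tau_mf}z_m\|\le\omega_m\|z_{m+1}-z_m\|.$$

*(c) $\tau_m=\tau$, $h$ is convex with $(1/\tau)$-Lipschitz gradient, $\sup\omega_m<1$, and*
$$z_{m+1}=z_m-\tau(\nabla h(z_m)+r_m),\qquad\|r_m\|\le\omega_m\|\nabla h(z_m)\|.$$

*If $\Lambda_\infty<\infty$, every such sequence converges weakly to a minimizer. If $\Lambda_\infty=\infty$ and $\dim H=\infty$, some such sequence is unbounded, for a quadratic objective with a unique minimizer.*

*Proof.* Rescale so that $\tau_1=1$. In (a) the distance is attained, so $x_{m+1}=\operatorname{prox}_{\tau_mf}z_m$ with $\varepsilon_m\le\omega_mD_m$. This is Setting III.

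In (b), put $x_1=z_1$ and $x_{m+1}=\operatorname{prox}_{\tau_mf}z_m$. Then $\varepsilon_{m+1}\le\omega_m(\rho_m+\varepsilon_{m+1})$. This is Setting II with tolerances $\omega_m/(1-\omega_m)$, which are at most $2\omega_m$ and have supremum less than one.

In (c), Lemma 2.1 gives $I-\nabla h=\operatorname{prox}_f$ with $\operatorname{argmin}f=\operatorname{argmin}h$. With $x_m$ as in (b), we get $\varepsilon_{m+1}\le\omega_m\rho_m$, which is again Setting II. Sufficiency now follows from Theorem 4.1, which also gives $z_m-x_m\to0$.

For necessity, embed $\ell_2$ in $H$ as above. Use the immediate form of Lemma 4.4 for (a), and the delayed form for (b) and (c), with $\nabla h=I-\operatorname{prox}_Q$. If $k_m\ne0$, then $k_m(j)=0$ for $j=j(m)$. So $z_m(j)-x_{m+1}(j)$ is the $j$th coordinate of $x_m-x_{m+1}$, of $z_m-z_{m+1}$, and of $\nabla h(z_m)$, respectively. The error criteria follow from Lemma 4.4(a), and unboundedness from Lemma 4.4(c). □

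For a general cyclically monotone bifunction, the two subproblems no longer have the same solution. We handle this by testing the basic inequality at a moving average of earlier iterates, a device used by Zamani and Glineur [24] for subgradient methods.

**Theorem 4.3.** *Let Assumption 3.1 hold with Condition B. If $\omega_m\to0$ and $\sum\omega_m^2/m<\infty$, then the sequence of Algorithm 3.1 converges weakly to a point of $EP(g)$.*

*If $\dim H=\infty$ and $\{\omega_m\}$ is nonincreasing, then $\sum\omega_m^2/m<\infty$ is necessary and sufficient for weak convergence for all such data and all initial points.*

*Proof.* Let $f$ be a potential. Since $f(y)=\sup_{x\in C}\{f(x)+g(x,y)\}$, it is convex and lower semicontinuous on $C$. Clearly $EP(g)\subset\operatorname{argmin}_Cf$. Conversely, if $p$ minimizes $f$ and $y\in C$, then

$$g(p,y)\ge-g(y,p)-(L_1+L_2)\|y-p\|^2\ge-(L_1+L_2)\|y-p\|^2.$$

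Apply this at $p+s(y-p)$, use convexity, and let $s\downarrow0$ to get $g(p,y)\ge0$. Thus $EP(g)=\operatorname{argmin}_Cf$.

The steps are nonincreasing and at least $\min\{\tau_1,\sigma/(2\max\{L_1,L_2\})\}$. Hence $\tau_m/\tau_{m+1}\to1$. Put $\kappa=(1-\sigma)/4$ and $M_0=2+8/\kappa^2$. After discarding finitely many steps and renumbering, we may assume that

$$2\tau_m\Delta_m\le(1-3\kappa)q_m^2,\qquad4M_0\omega_m^2\le1,\qquad m\ge1.$$

As in [2], the optimality of $u_m$ and the inclusion $u_m\in C_m$ give, for $v\in C\subset C_m$,

$$\tau_m\big(g(y_m,v)-g(y_m,u_m)\big)\ge\langle z_m-u_m,v-u_m\rangle,$$
$$\tau_m\big(g(z_m,u_m)-g(z_m,y_m)\big)\ge\langle z_m-y_m,u_m-y_m\rangle.$$

Adding these and using $x_{m+1}=u_m$, we find

$$2\tau_m\big(f(y_m)-f(v)\big)+3\kappa q_m^2\le\|z_m-v\|^2-\|x_{m+1}-v\|^2.\tag{4.16}$$

Fix $p\in EP(g)$, define $D_m,\varepsilon_m,Y_n$ as before, and let $G_m=f(y_m)-f(p)\ge0$. By (4.16) with $v=p$ and the argument for (4.7),

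$$\sum_{m\le n}(2\tau_mG_m+3\kappa q_m^2)\le Y_n^2.\tag{4.17}$$

We also have $D_m^2\le2\varepsilon_m^2+4q_m^2$.

Starting from $v_1=y_1$ and $F_1=G_1$, define

$$v_{m+1}=(1-\kappa)v_m+\kappa y_m,\qquad F_{m+1}=(1-\kappa)F_m+\kappa G_m,\qquad P_m=\|x_m-v_m\|.$$

Convexity gives $f(v_m)-f(p)\le F_m$, and hence $f(y_m)-f(v_m)\ge(F_{m+1}-F_m)/\kappa$. It also gives $P_{m+1}^2\le(1-\kappa)\|x_{m+1}-v_m\|^2+\kappa q_m^2$. From this and Young's inequality,

$$\|x_{m+1}-v_m\|^2\ge(1+\kappa)P_{m+1}^2-2\kappa q_m^2,\qquad\|z_m-v_m\|^2\le(1+\kappa)P_m^2+\tfrac2\kappa\varepsilon_m^2.$$

Let $\mathcal L_m=2\tau_mF_m/\kappa+(1+\kappa)P_m^2$. Since $\tau_{m+1}\le\tau_m$, (4.16) with $v=v_m$ yields

$$\mathcal L_{m+1}+\kappa q_m^2\le\mathcal L_m+\tfrac2\kappa\varepsilon_m^2.\tag{4.18}$$

Below, $M$ denotes constants independent of $n$. The recursion for $F_m$ and the inequality $P_{m+1}\le(1-\kappa)P_m+D_m+q_m$ imply

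$$\sum_{m\le n}F_m\le\frac{F_1}\kappa+\sum_{m\le n}G_m,\qquad\sum_{m\le n}P_m^2\le\frac{P_1^2}\kappa+\frac1{\kappa^2}\sum_{m\le n}(D_m+q_m)^2.$$

By (4.17), $\sum_{m\le n}\mathcal L_m\le M(1+Y_n^2)$.

Put $U_n=\sum_{m\le n}mD_m^2$. Multiplying (4.18) by $m$, summing, and then using (1.3), we get

$$U_n\le M(1+Y_n^2)+M_0\sum_{m\le n}m\varepsilon_m^2\le M(1+Y_n^2)+M_0\varepsilon_1^2+\tfrac12U_n.$$

Thus $\sqrt{U_n}\le M(1+Y_n)$. For $n>l$, it follows that

$$Y_n-Y_l\le\sum_{m=l}^{n-1}\omega_mD_m\le M\Big(\sum_{m\ge l}\frac{\omega_m^2}m\Big)^{1/2}(1+Y_n).$$

Choose $l$ so that the coefficient of $1+Y_n$ is at most $1/2$. Then $\{Y_n\}$ is bounded, so $\sum\varepsilon_m<\infty$. By (4.17), $G_m\to0$ and $\|x_{m+1}-y_m\|\to0$. Every weak sequential cluster point of $\{x_m\}$ therefore minimizes $f$ on $C$. Convergence follows from (4.16) and Lemma 2.2.

For nonincreasing weights, $\sum\omega_m^2/m<\infty$ implies $\omega_m\to0$. If this series diverges, Lemma 2.3(c) and Theorem 4.2(iii) give an unbounded sequence for data that satisfy Condition B. □

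**Remark 4.1.** Theorem 4.3 also yields common solutions. Let $g$ be as in that theorem, and let $S$ be proximal with $EP(g)\cap F(S)\ne\emptyset$. By Lemma 2.1, $I-S=\nabla h$ with $h$ convex. The bifunction

$$\tilde g(x,y)=g(x,y)+\langle x-Sx,y-x\rangle$$

is of Lipschitz type and has the potential $f+h$. Its solution set is $\operatorname{argmin}_C(f+h)=EP(g)\cap F(S)$. One can therefore run the algorithm on $\tilde g$ without the Mann step.

## 5. Examples

The examples in this section are analytic. In the first three, the steps are constant and we use Theorem 4.2.

**Example 5.1.** Let $\omega_m=\frac12(\log(m+2))^{-a}$ with $a>0$. By Lemma 2.3(c), $\Lambda_\infty<\infty$ exactly when $a>1/2$. These weights belong to no $\ell_r$ with $r<\infty$.

**Example 5.2.** Let $\omega_m=0.99$ when $m$ is prime, and $\omega_m=0$ otherwise. By Chebyshev's estimate, the averages in (2.4) are $O(1/\log n)$, so $\Lambda_\infty<\infty$. Here $\omega_m\not\to0$ and $\sum\omega_m^2/m=\infty$. Thus the latter series does not give the exact condition for general weights.

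**Example 5.3.** Let $\omega_m=\omega\in(0,1/2]$. Then $\Lambda_n$ is comparable to $\omega^2\log(n+1)$. For $R\le1$, the worst-case value of $\mathcal E_n$ over all dimensions lies between $cn^{-1+c\omega^2}$ and $Kn^{-1+K\omega^2}$, with absolute constants. So every constant positive weight loses the dimension-free $O(1/n)$ guarantee when the $T_m$ are arbitrary.

**Example 5.4.** For any steps, $\mu_j\le2\max_{m\in I_j}\omega_m$ whenever $I_j\ne\emptyset$. Hence $\sum\omega_m^2<\infty$ implies $\Lambda_\infty<\infty$. For $\tau_m=2^{m-1}$ and $n=\infty$, we have $\mu_j=\omega_{j+1}$. For these steps, Corollary 4.1(a) shows that square summability, as in [11, 12], is exactly the right condition.

**Example 5.5.** The assumption that $S$ is proximal cannot be dropped from Theorem 4.2. Let $C=H=\mathbb R\oplus\ell_2$, $g=0$, $\beta=1/2$ and $S(a,\xi)=(a,V\xi)$, where $V$ is the right shift. Put $\chi_m=((I+V)/2)^{m-1}e_0$ and $d_m=\chi_{m+1}-\chi_m$. By Parseval's identity,

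$$\|d_m\|^2=\frac1{2\pi}\int_{-\pi}^{\pi}\cos^{2m-2}(s/2)\sin^2(s/2)\,ds,$$

which is comparable to $m^{-3/2}$. Choose $x_0=x_1=(0,e_0)$, $T_1=0$, and

$$\theta_m=0,\qquad\gamma_{m+1}=\tfrac12m^{-1/4},\qquad T_{m+1}(a,\xi)=\big(\langle\xi,d_m\rangle/\|d_m\|,\ 0\big).$$

Then $\Lambda_\infty<\infty$, and the second component of $x_m$ is $\chi_m$. The first component increases by the amounts $\gamma_{m+1}\|d_m\|$, which are comparable to $1/m$. It therefore tends to infinity.

## 6. Conclusions

For convex minimization with a proximal fixed point constraint, a constant Mann weight and $\sup\omega_m<1$, the series (1.4) measures the worst-case effect of mild inertia. Its finiteness is equivalent to guaranteed weak convergence in infinite dimension. Its partial sums determine the dimension-free loss in the rate, up to constant factors and constants in the exponent. The weighted series (2.3) gives the exact convergence condition for the three relative error models of Corollary 4.1.

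These results do not cover general pseudomonotone bifunctions or general nonexpansive $S$, and we make no claim of necessity in a fixed finite dimension. Under Condition B, our condition is exact for nonincreasing weights. We have not determined whether $\Lambda_\infty<\infty$ suffices there for irregular weights.

## References

1. F. Acker, M. Prestel, Convergence d'un schéma de minimisation alternée, *Ann. Fac. Sci. Toulouse Math.*, **2** (1980), 1–9.
2. F. Akutsah, A. Mebawondu, A. Ofem, R. George, H. Nabwey, O. Narain, Modified mildly inertial subgradient extragradient method for solving pseudomonotone equilibrium problems and nonexpansive fixed point problems, *AIMS Mathematics*, **9** (2024), 17276–17290.
3. F. Alvarez, On the minimizing property of a second order dissipative system in Hilbert spaces, *SIAM J. Control Optim.*, **38** (2000), 1102–1119.
4. H. Bauschke, P. Combettes, *Convex analysis and monotone operator theory in Hilbert spaces*, 2 Eds., Cham: Springer, 2017.
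5. E. Blum, W. Oettli, From optimization and variational inequalities to equilibrium problems, *Mathematics Student*, **63** (1994), 123–145.
6. H. Brézis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, Amsterdam: North-Holland, 1973.
7. H. Brézis, P.-L. Lions, Produits infinis de résolvantes, *Israel J. Math.*, **29** (1978), 329–345.
8. L. Ceng, X. Qin, Y. Shehu, J. Yao, Mildly inertial subgradient extragradient method for variational inequalities involving an asymptotically nonexpansive and finitely many nonexpansive mappings, *Mathematics*, **7** (2019), 881.
9. Y. Censor, A. Gibali, S. Reich, The subgradient extragradient method for solving variational inequalities in Hilbert space, *J. Optim. Theory Appl.*, **148** (2011), 318–335.
10. O. Güler, On the convergence of the proximal point algorithm for convex minimization, *SIAM J. Control Optim.*, **29** (1991), 403–419.
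11. D. Han, B. He, A new accuracy criterion for approximate proximal point algorithms, *J. Math. Anal. Appl.*, **263** (2001), 343–354.
12. B. He, Inexact implicit methods for monotone general variational inequalities, *Math. Program.*, **86** (1999), 199–217.
13. D. Hieu, Halpern subgradient extragradient method extended to equilibrium problems, *RACSAM*, **111** (2017), 823–840.
14. G. Lauga, S. Vaiter, Characterizations of inexact proximal operators, 2026, arXiv:2602.02022.
15. B. Le, B. Mordukhovich, M. Théra, Inexact proximal point and Tseng algorithms with nonsummable errors to solve monotone inclusions, 2026, arXiv:2606.01536.
16. J.-J. Moreau, Proximité et dualité dans un espace hilbertien, *Bull. Soc. Math. France*, **93** (1965), 273–299.
17. Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, *Bull. Amer. Math. Soc.*, **73** (1967), 591–597.
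18. B. Polyak, Some methods of speeding up the convergence of iteration methods, *USSR Comp. Math. Math. Phys.*, **4** (1964), 1–17.
19. B. Polyak, *Introduction to optimization*, New York: Optimization Software, 1987.
20. D. Quoc Tran, M. Le Dung, V. Nguyen, Extragradient algorithms extended to equilibrium problems, *Optimization*, **57** (2008), 749–776.
21. R. Rockafellar, Monotone operators and the proximal point algorithm, *SIAM J. Control Optim.*, **14** (1976), 877–898.
22. M. Solodov, B. Svaiter, A hybrid projection-proximal point algorithm, *J. Convex Anal.*, **6** (1999), 59–70.
23. J. Yang, H. Liu, The subgradient extragradient method extended to pseudomonotone equilibrium problems and fixed point problems in Hilbert space, *Optim. Lett.*, **14** (2020), 1803–1816.
24. M. Zamani, F. Glineur, Exact convergence rate of the last iterate in subgradient methods, 2023, arXiv:2307.11134.
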